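# On the Convergence of the Single-Query Memory-Based Random Walk

Claude

*Autonomous unpublished manuscript*

***Abstract*—The memory-based random walk (MRW) of Bian et al. detects local communities by restarting a walker from its own visiting history. Its main theorem states that, for a single query node, consecutive score vectors eventually differ by less than any given tolerance. The published proof unrolls a recurrence, evaluates the resulting sum in two cases, and inverts one of the bounds with the Lambert-W function. We show that none of these steps is needed. For all decay factors $\alpha,\beta\in(0,1)$, a short induction bounds the differences by one geometric sequence of ratio $\alpha+(1-\alpha)\beta$, and the theorem follows by taking a logarithm. The same induction with a second majorant gives the sharper constants of the original proof. It also gives the early stopping bound for walkers that are not reinforced. A two-node example shows that these results can fail under the reinforcement rule of the multi-query algorithm.**

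## I. Introduction

Local community detection looks for the community around a query node, often by ranking nodes according to the visiting probabilities of a random walker. In the MRW model of Bian, Yan, Cheng, Wang, Luo, and Zhang [1], the restart distribution of the walker is updated from its past positions. The iteration is therefore nonlinear and time-dependent, and its convergence requires proof. The main theorem [1, Theorem 1] concerns a single query: for each $\epsilon>0$, there is a time $t_c$ after which consecutive score vectors are less than $\epsilon$ apart in the $\ell_1$ norm.

Two decay factors govern the process. The factor $\alpha$ damps earlier changes of the score vector, and the factor $\beta$ damps new changes of the history. The proof in [1] tracks the two separately. It expands a recurrence back to time zero and sums a geometric progression of ratio $\alpha/\beta$. The closed form has $\beta-\alpha$ in its denominator, so the case $\alpha=\beta$ needs its own bound. The threshold for that case is then found with the negative branch of the Lambert-W function.

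In this paper, we replace the two factors by the single number
$$\rho=\alpha+(1-\alpha)\beta<1 .$$
A geometric bound of ratio $\rho$ reproduces itself from one step to the next. This proves the theorem for all $\alpha,\beta\in(0,1)$, with an explicit threshold that does not depend on the graph. There is no recurrence to solve, no case distinction, and no special function.

Since $\rho>\max\{\alpha,\beta\}$, this threshold is larger, for small $\epsilon$, than those computed inside the original proof. So that nothing is lost, we also derive the original bounds and thresholds, by changing one line of the induction.

Section II reviews earlier work. Section III defines the model and proves the theorem. Section IV obtains the original constants and the early stopping bound, and explains why reinforcement is excluded. Section V concludes.

## II. Related Work

**Memory-based random walks.** The model, the convergence theorem, and the asymptotic early stopping estimate are due to Bian et al. [1]. The one-step inequality (3) below also comes from their proof. We derive it again, and our argument departs from theirs after that point. A journal version appeared as [2]. We have not had access to its full text or to the online supplement of [1], so our comparisons refer to the conference paper.

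**Time-dependent walks.** Gleich and Rossi [3] study PageRank with a restart distribution that varies in time. Luo et al. [4] study walkers whose transition matrices receive geometrically decaying updates. They bound the error of freezing these matrices early by summing the remaining increments, the same standard device that we use in Section IV-B.

**Perturbed contractions.** Inequalities of the form $d_{t+1}\le\alpha d_t+b_t$ are classical in the study of iterative methods [5], [6]. For nonnegative sequences and $0\le\alpha<1$, it is well known that $b_t\to0$ implies $d_t\to0$. Explicit bounds are commonly obtained by unrolling, as in [7, Theorem 1]. Verifying a majorant by induction is also a standard technique. Our contribution is to apply it to MRW with majorants that make the verification immediate. No result from these sources is assumed below.

## III. The MRW Model

We first recall the model and then prove its convergence. Table I collects the notation.

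**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $\mathbf P$ | row-stochastic transition matrix of a finite graph |
| $\alpha,\beta$ | decay factors in $(0,1)$ |
| $\mathbf x^{(t)},\ \mathbf v^{(t)}$ | score vector and history vector at time $t$ |
| $\mathbf w^{(t)}$ | average of the last $K$ key position vectors |
| $\Delta^{(t+1)}$ | $\lVert\mathbf x^{(t+1)}-\mathbf x^{(t)}\rVert_1$ |
| $\rho$ | $\alpha+(1-\alpha)\beta$ |

### A. Single Query MRW

Let $\mathbf q$ be the indicator vector of the query node, and set $\mathbf x^{(0)}=\mathbf v^{(0)}=\mathbf q$. The *key positions* at time $t$ are the nodes at which $\mathbf x^{(t)}$ is largest. Let $\mathbf e^{(t)}$ be the uniform distribution on them, with $\mathbf e^{(t)}=\mathbf q$ for $t\le0$. For a window length $K\ge1$, put $\mathbf w^{(t)}=\frac1K\sum_{k=1}^K\mathbf e^{(t+1-k)}$. The updates are
$$\mathbf x^{(t+1)}=\alpha\mathbf P^\intercal\mathbf x^{(t)}+(1-\alpha)\mathbf v^{(t)}\qquad(t\ge0),\tag{1}$$
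$$\mathbf v^{(t)}=(1-\beta^{t-1})\mathbf v^{(t-1)}+\beta^{t-1}\mathbf w^{(t)}\qquad(t\ge1).\tag{2}$$

Both updates are convex combinations, so all these vectors are probability vectors. We use two consequences of the triangle inequality: probability vectors are at $\ell_1$ distance at most $2$, and $\mathbf P^\intercal$ does not increase the $\ell_1$ norm.

### B. Convergence

As $\rho$ is a weighted average of $1$ and $\beta$, we have $\beta<\rho<1$. The next lemma shows that this one ratio controls the process.

**Lemma 1:** For all $t\ge1$, $\ \Delta^{(t+1)}\le2\rho^{t-1}$.

*Proof:* For $t=1$, this is the bound on the distance between two probability vectors. For $t\ge2$, Equations (1) and (2) give
$$\mathbf x^{(t+1)}-\mathbf x^{(t)}=\alpha\mathbf P^\intercal(\mathbf x^{(t)}-\mathbf x^{(t-1)})+(1-\alpha)\beta^{t-1}(\mathbf w^{(t)}-\mathbf v^{(t-1)}),$$
and hence
$$\Delta^{(t+1)}\le\alpha\Delta^{(t)}+2(1-\alpha)\beta^{t-1}.\tag{3}$$
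By induction and $\beta<\rho$, the right side is at most $2\rho^{t-2}\big(\alpha+(1-\alpha)\beta\big)=2\rho^{t-1}$. ■

The main theorem follows at once.

**Theorem 1:** In single-query MRW with $\alpha,\beta\in(0,1)$, for every $\epsilon>0$ we have $\Delta^{(t+1)}<\epsilon$ whenever
$$t>t_c=\max\{0,\ 1+\log_\rho(\epsilon/2)\}.$$
Moreover, $\mathbf x^{(t)}$ converges.

*Proof:* For such $t$, Lemma 1 gives $\Delta^{(t+1)}\le2\rho^{t-1}<\epsilon$. The differences are summable, so $\mathbf x^{(t)}$ is a Cauchy sequence. ■

Intuitively, each change of the score vector is a weighted average of the previous change and a fresh change of the history. The first does not grow, and the bound on the second gains a factor $\beta$. Averaging $1$ and $\beta$ with weights $\alpha$ and $1-\alpha$ gives $\rho$.

## IV. Stopping the Algorithm

The proof of the main theorem is complete. In this section, we recover the finer estimates that [1] uses to choose the number of iterations.

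### A. The Original Constants

Let
$$h_t=\alpha^{t-1}+\alpha^{t-2}\beta+\dots+\beta^{t-1}$$
be the sum of all monomials of degree $t-1$ in $\alpha$ and $\beta$. The induction works equally well with $h_t$ in place of $\rho^{t-1}$.

**Lemma 2:** In single-query MRW, $\Delta^{(t+1)}\le2h_t$ for all $t\ge1$.

*Proof:* The case $t=1$ is unchanged. For $t\ge2$, Inequality (3) and induction give $\Delta^{(t+1)}\le2\alpha h_{t-1}+2\beta^{t-1}=2h_t$. ■

This contains both bounds of [1, Lemma 1]. Write $m=\max\{\alpha,\beta\}$. Since $(\alpha-\beta)h_t=\alpha^t-\beta^t$ and $h_t$ has $t$ terms,
$$2h_t\le\frac{2m^t}{|\alpha-\beta|}\quad(\alpha\ne\beta),\qquad\qquad 2h_t=2t\beta^{t-1}\quad(\alpha=\beta).\tag{4}$$

Both right sides are continuous in $t$ and tend to zero. For $0<\epsilon\le2$, each therefore stays below $\epsilon$ beyond the largest real $t$ at which it equals $\epsilon$. The floors of these two roots are exactly the thresholds in [1], so Theorem 1 also holds with those values of $t_c$.

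For the parameters $\alpha=0.2$, $\beta=0.4$, $\epsilon=10^{-3}$ considered in [1], Lemma 1 guarantees the tolerance from $t=13$ on. Lemma 2, like the original proof, guarantees it from $t=11$ on.

### B. Early Stopping

Lemma 2 also bounds the total movement after any given time. This yields the estimate of [1, Theorem 2] for a walker that is not reinforced.

**Theorem 2:** In single-query MRW, for all integers $t>\tau\ge1$,
$$\lVert\mathbf x^{(t)}-\mathbf x^{(\tau)}\rVert_1\le\frac{2h_\tau}{(1-\alpha)(1-\beta)}.$$
In particular, fix $\alpha,\beta\in(0,1)$ and let $\tau$ be $\log_\beta\epsilon$ rounded up or down. As $\epsilon\to0$, this error is $O(\epsilon|\log\epsilon|)$ if $\alpha=\beta$, and $O(\epsilon^{\min\{1,\log_\beta\alpha\}})$ otherwise.

*Proof:* Every monomial of degree at least $\tau-1$ is a multiple of one of degree $\tau-1$. Thus Lemma 2 gives
$$\lVert\mathbf x^{(t)}-\mathbf x^{(\tau)}\rVert_1\le2\sum_{s\ge\tau}h_s\le2h_\tau\sum_{i,j\ge0}\alpha^i\beta^j=\frac{2h_\tau}{(1-\alpha)(1-\beta)}.$$
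The asymptotic estimates follow from (4), because $\tau=O(|\log\epsilon|)$, $\beta^\tau=O(\epsilon)$, and $\alpha^\tau=O(\epsilon^{\log_\beta\alpha})$. ■

### C. Multiple Queries

Multi-query MRW adds a reinforcement step with weight $\gamma\in[0,1)$ and similarity threshold $\theta$. For two walkers, Algorithm 1 of [1] first applies (1) to each. If the cosine similarity of the two results exceeds $\theta$, each is replaced by $1-\gamma$ times itself plus $\gamma$ times the other. The key positions are read after this step.

When $\gamma=0$, all our results apply to each walker. Theorem 1 of [1] is stated for a single query, but Theorem 2 of [1] is worded for any node of a query set, and convergence with reinforcement is asserted there with a reference to the supplement. The following example shows that, for Algorithm 1 as printed, such extensions need an additional hypothesis.

**Example:** Let the graph be a single edge whose two endpoints are the queries. Take $\alpha=0.006$, $\gamma=1/4$, $\theta=0.01$, and any $\beta$ and $K$. By symmetry, the score vectors are $\frac12(1+a_t,\,1-a_t)$ and its mirror image, with $a_0=1$.

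As long as $a_0,\dots,a_t$ are positive, each walker has had only its own query as key position, so its history vector is unchanged. Equation (1) then replaces $a_t$ by $b=0.994-0.006\,a_t$. The cosine similarity is $(1-b^2)/(1+b^2)$, which exceeds $\theta$ exactly when $b^2<99/101$. Note that $0.99^2<99/101<0.991^2$.

- If $0.99\le a_t\le1$, then $0<b<0.99$. Reinforcement occurs, and $a_{t+1}=(1-2\gamma)b\in(0,\frac12]$.
- If $0<a_t\le\frac12$, then $0.991\le b<1$. No reinforcement occurs, and $a_{t+1}=b\in[0.99,1]$.

By induction, $a_t$ stays positive and the two cases alternate forever. Hence $\Delta^{(t+1)}=|a_{t+1}-a_t|\ge0.49$ for every $t$, and the score vectors do not converge.

## V. Conclusion

The convergence theorem for single-query MRW follows from one induction with the ratio $\alpha+(1-\alpha)\beta$, for all $\alpha,\beta\in(0,1)$. Changing the majorant recovers the original constants and the early stopping bound for the same model. The proofs use nothing about the key positions except that $\mathbf w^{(t)}$ is a probability vector, so they apply unchanged to any other rule for choosing it.
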